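# Best-of-Both-Worlds Monotone Bandits via Shared Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is *monotone* if raising the rewards of an arm never lowers the probability of playing it. This property is what allows the algorithm to be turned into a truthful pay-per-click auction. Known monotone algorithms guarantee either logarithmic regret on stochastic rewards or square-root regret on adversarial rewards. We give one exactly monotone algorithm with regret $O(\sqrt{kT\log T})$ on adversarial rewards and $O(\sum_j \log^3 T/\Delta_j)$ on stochastic rewards. It also adapts to an unknown amount of corruption. The algorithm samples arms essentially as Tsallis-INF does, but generates its estimation errors from random scalars that are shared by all counterfactual reward tables. We also show that the natural strengthening of monotonicity is expensive: if raising one arm may never help another, the minimax regret is $\widetilde\Theta(T^{2/3})$ for every fixed $k\ge3$.

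## 1 Introduction

In a pay-per-click auction, a platform repeatedly shows one of $k$ advertisements and observes whether it is clicked. This is a bandit problem whose rewards are clicks multiplied by bids. Truthful bidding can be enforced exactly when a higher bid never yields fewer expected clicks, and the required payments can be computed from a single run [3]. Slivkins [14] therefore proposed studying which bandit guarantees survive the requirement of monotonicity on every realization of the clicks.

The stochastic and adversarial cases have been answered separately. NewCB [3] is monotone and has logarithmic regret on stochastic instances, but it discards arms permanently and has no adversarial guarantee. A recent preprint [12] obtains $O(\sqrt{kT\log 2k})$ regret against an oblivious adversary. Without the monotonicity requirement, one algorithm can serve both cases [5, 19]. The usual ways of achieving this test for stochastic behavior or reduce exploration according to estimated gaps. In both, one arm's rewards affect how accurately the others are estimated, and that effect has no evident sign. This leaves the question: *can an exactly monotone algorithm have polylogarithmic stochastic regret and square-root adversarial regret at once?*

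We show that it can. The idea of changing a coupling while keeping the marginals appears in the feature perturbation method of Yi and Oh [17]. Their algorithm gives each arm the same marginal score distribution as Thompson sampling. It gains a factor $\sqrt d$ by changing the coupling, so that each perturbation is a shared scalar multiplied by the arm's uncertainty. They share randomness across arms, and we share it across the runs of an algorithm on different reward tables. We construct importance weights whose errors respond to a change of the table as a shared scalar multiplied by the arm's uncertainty would.

The contributions are as follows.

- **A monotone best-of-both-worlds algorithm.** Theorem 1 gives monotonicity in every entry of the reward table at every round, together with adversarial, stochastic and corruption-robust regret bounds. To our knowledge, no earlier monotone algorithm with sublinear adversarial regret was known to have polylogarithmic stochastic regret.
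- **A truthful auction.** Corollary 1 transfers all three bounds to a mechanism that is truthful on every click realization.
- **A polynomial price for constraining rivals.** Theorem 2 shows that forbidding an improvement of one arm from helping another forces regret $\Omega(T^{2/3}/\log T)$, already with three arms. This is tight up to the logarithm.

## 2 Related works

Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [6] proved $T^{2/3}$ lower bounds for deterministic truthful bandit mechanisms. Babaioff, Kleinberg and Slivkins [3] reduced randomized truthful mechanisms to monotone allocation rules. The closest earlier results are NewCB and the adversarial rule of [12], which credits Omar (2026) with the two-arm case. The table compares the stated guarantees.

| Algorithm | Monotone on every table | Adversarial regret | Stochastic regret |
|---|---|---|---|
| Separated exploration [4] | in bids | $(k\log k)^{1/3}T^{2/3}$ | same |
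| NewCB [3] | in bids | no guarantee | $k\log T/\Delta_{\min}$ |
| Preprint [12] | in bids | $\sqrt{kT\log 2k}$ | same |
| Tsallis-INF [19] | no guarantee | $\sqrt{kT}$ | $\sum_j\log T/\Delta_j$ |
| **This paper** | in bids and in each reward | $\sqrt{kT\log T}$ | $\sum_j\log^3T/\Delta_j$ |

Best-of-both-worlds guarantees began with Bubeck and Slivkins [5] and were developed in [2, 13, 16, 19]. Corrupted rewards were introduced in [10]. Our potential is that of Audibert and Bubeck [1], and our regret calculation follows the self-bounding method of [16, 19]. Zimmert and Marinov [18] treat a different incentive constraint, in which forecasters report predictions.

A shared scalar multiplying confidence widths appears in RandUCB [15] as well as in [17]. Two other ideas are borrowed. Differentiating a simulation with its random numbers fixed is classical perturbation analysis [7]. Removing a small incentive violation by mixing in a strictly monotone or strictly truthful rule appears in [8, 11].

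## 3 Preliminaries

**Notations.** Throughout, $T\ge k\ge2$ and $L=\lceil\log_2T\rceil$. For $v\in\mathbb R^k$, write $\bar v$ for the average of its coordinates and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. The vector $e_i$ is the $i$th standard basis vector. All constants in $O(\cdot)$ are absolute.

**Bandit model.** In round $t$ the learner chooses $I_t\in[k]$ and observes $r_{t,I_t}$, where $r_t\in[0,1]^k$. The vector $r_t$ may depend on the past, but not on the learner's round-$t$ randomness. The regret is
$$R(T)=\max_i\mathbb E\sum_{t=1}^T(r_{t,i}-r_{t,I_t}).$$

Following [19], an environment is *$(\Delta,C)$-self-bounding* if
$$R(T)\ge\mathbb E\sum_t\Delta_{I_t}-C,$$
where $C\ge0$, $\Delta_{i^*}=0$ for one arm $i^*$, and $\Delta_j\in(0,1]$ otherwise. I.i.d. rewards with a unique best arm satisfy this with $C=0$ and the usual gaps. If an adversary changes such rewards by a total of at most $C/2$, measured in each round by the maximum over arms, the condition holds with $C$.

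**Monotonicity.** A *table* is a fixed array $r\in[0,1]^{T\times k}$, and $\mathbb P_r$ is the law of the algorithm on it. We say that $r'$ *raises arm $i$* in $r$ if $r'\ge r$ entrywise and the two tables agree outside column $i$.

**Definition 1.** An algorithm is *monotone* if $\mathbb P_{r'}(I_t=i)\ge\mathbb P_r(I_t=i)$ for all $t$ whenever $r'$ raises arm $i$ in $r$.

In an auction, $r_{t,j}=b_j\chi_{t,j}$, with bids $b_j\in(0,1)$ and clicks $\chi_{t,j}\in\{0,1\}$. Definition 1 implies that, for every $\chi$, the expected number of clicks of bidder $i$ is nondecreasing in $b_i$. This is the *ex-post monotonicity* of [3, 14].

## 4 Algorithm: SP-INF

The algorithm, Shared-Perturbation INF, uses the parameters
$$c_0=10^{-6},\quad \tau_t=t+kL,\quad \gamma_t=\frac{L}{2\tau_t},\quad \eta_t^2=c_0^2\Big(\frac1{L^2\tau_t}+\frac1{L\tau_T}\Big),\quad \kappa=\frac1{640T^3}.$$

It maintains estimated cumulative rewards $S\in\mathbb R^k$. In round $t$, let $\lambda>\max_jS_j$ be the unique number for which the following $p_j$ sum to one, and set
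$$p_j=\frac1{\eta_t^2(\lambda-S_j)^2},\qquad x_j=(1-k\gamma_t)p_j+\gamma_t,\qquad y_j=\frac{x_j}4,\qquad \pi_j=x_j+\kappa(S_j-\bar S).\tag{1}$$

The importance weights use two continuously differentiable functions on $[0,\infty)$:
$$f(v)=3(1-v)_+^2,\qquad h(v)=\begin{cases}0,&v\le1,\\3(v-1)^2-2(v-1)^3,&1\le v\le2,\\1,&v\ge2.\end{cases}$$
Given independent uniform variables $U_1,\dots,U_k$ on $[0,1]$, define
$$B_l(u)=1-\mathbf 1\{U_l<u\}\big(1-h(U_l/y_l)\big),\qquad \bar B_l(u)=\mathbb E B_l(u)=1-\int_0^u\big(1-h(v/y_l)\big)\,dv,$$
and
$$\omega_j=\frac{f(U_j/y_j)}{y_j}\prod_{l\ne j}\frac{B_l(U_j)}{\bar B_l(U_j)}.\tag{2}$$

Arm $j$ *requests* the round if $U_j<y_j$. The requesting arm with the smallest $U_j$, if there is one, is *probed*. Ties have probability zero. Arm $j$ is probed with probability
$$a_j=\int_0^{y_j}\prod_{l\ne j}\big(1-\min\{u,y_l\}\big)\,du\le y_j.$$

> **Algorithm 1: SP-INF.** Set $S_1=0$. For $t=1,\dots,T$:
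>
> 1. Compute $p_t,x_t,y_t,\pi_t$ from $S_t$ by (1).
> 2. Draw fresh uniform variables $U_{t,1},\dots,U_{t,k}$.
> 3. If an arm $j$ is probed, play it and set $S_{t+1}=S_t+r_{t,j}\,\omega_{t,j}\,e_j$.
> 4. Otherwise play arm $j$ with probability $(\pi_{t,j}-a_{t,j})/(1-\sum_la_{t,l})$, and set $S_{t+1}=S_t$.

### 4.1 Intuition behind the algorithm

With exact cumulative rewards as input, the rule $S\mapsto p$ is monotone. Estimation perturbs this input. For the Tsallis potential, the one-round error of arm $j$ has scale
$$p_j^{-1/2}=\eta_t(\lambda-S_j).$$
Suppose the error were this scale multiplied by a scalar shared between two runs. A unit change of the scores would then change every arm's error by $O(\eta_t)$, however rarely that arm is played. These changes would have mean zero and total variance $O(\sum_t\eta_t^2)$, which our schedule makes $O(1/\log T)$.

Ordinary importance weights do not behave this way. If an arm is sampled with probabilities $p$ and $p+\epsilon$ in two runs, then under every coupling its weights differ by at least $\sqrt\epsilon/(p+\epsilon)$ in $L^2$. The taper $f$ makes the difference linear in $\epsilon$.

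Only one arm can be observed, so conflicting requests must also be resolved smoothly. This is the purpose of $h$. Giving priority to the smallest $U_j$ ensures that $\omega_j$ depends on $y_l$ only when $y_l\le y_j$. The large weight of a rare arm is thus unaffected by the faster-moving probabilities of frequent arms. This lets the algorithm observe every arm at a rate proportional to its sampling probability, as the stochastic bound requires.

## 5 Analysis of SP-INF

We state three lemmas and then the main theorem. Complete proofs are in Appendix A.

### 5.1 Marginal laws

**Lemma 1.** Fix a round and any $S\in\mathbb R^k$. Then $\omega_j>0$ only if arm $j$ is probed, and
$$\mathbb E\omega_j=1,\qquad 0\le\omega_j\le20/x_j.$$
Along any run, $|\pi_{t,j}-x_{t,j}|\le1/(8T)$ and $\pi_{t,j}\ge x_{t,j}/2\ge p_{t,j}/4$. Given the past, $I_t$ has law $\pi_t$.

In particular, the scores obey the recursion
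$$S_{t+1,j}=S_{t,j}+r_{t,j}\,\omega_{t,j}\qquad(j\in[k]).\tag{3}$$

### 5.2 Sensitivity and its concentration

A dot denotes the derivative with respect to $S$ in a direction $J\in\mathbb R^k$, with the uniform variables held fixed.

**Lemma 2 (One-round sensitivity).** The weights are continuously differentiable in $S$, with bounded derivatives. In round $t$, $\mathbb E\dot\omega_j=0$, and for every integer $n\ge2$,
$$\mathbb E|\dot\omega_j|^n\le7\,n!\,\big(90\operatorname{osc}(J)\big)^n\,\eta_t^2\,(4c_0/L)^{n-2}.$$

**Lemma 3 (Concentration).** Fix a table, an arm $i$ and rounds $s\le t\le T$. Run (3) from any state $S_s=z\in\mathbb R^k$, and let $J_t=\partial S_t/\partial z_i$. For $q=14L$,
$$\mathbb E\|J_t-e_i\|_\infty^q\le4^{-q}.$$

### 5.3 Monotonicity and regret bounds

**Theorem 1.** SP-INF has the following properties.

1. It is monotone.
2. In every environment, $R(T)=O(\sqrt{kT\log T})$.
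3. In every $(\Delta,C)$-self-bounding environment, with $\Gamma=\sum_{j\ne i^*}1/\Delta_j$,
$$R(T)=O\Big(\Gamma\log^3T+\sqrt{C\,\Gamma\log^3T}\Big).$$

A mechanism is *ex-post truthful* if, for every click table, truthful bidding is a dominant strategy in expectation over the mechanism's own randomness.

**Corollary 1.** There is an ex-post truthful pay-per-click mechanism that is individually rational on every realization and whose welfare regret, for clicks generated obliviously, satisfies both bounds of Theorem 1.

**Discussion of Theorem 1.** The algorithm is given only $k$ and $T$. Its monotonicity is exact, with no failure probability or additive error. On a fixed stochastic instance, it replaces the $\sqrt T$ guarantee of the adversarial rule in [12] by a polylogarithmic one. Each bound taken alone is weaker than that of the corresponding specialized algorithm by logarithmic factors.

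Of the three logarithms in part 3, one is already present for Tsallis-INF. The second comes from the moment order $q$. The third comes from spreading the variance budget $\sum_t\eta_t^2$ over the dyadic ranges of time.

### 5.4 Proof sketch of Theorem 1

Raising $r_{s,i}$ raises $S_{s+1,i}$ and leaves the other scores at that time unchanged. By Lemma 3, at any later round the resulting change in arm $i$'s score is still at least the change in every other score, except with polynomially small probability. Whenever it is, $p_{t,i}$ does not decrease.

The term $\kappa(S_i-\bar S)$ in (1) covers the exceptional event. It is linear in unbiased estimates, so its expectation has derivative exactly $\kappa(1-1/k)$.

The regret analysis uses only Lemma 1. The new weights have the mean of ordinary importance weights and, up to a constant, their second moment. The self-bounding argument therefore applies.

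## 6 The price of constraining rivals as well

Lemma 3 allows raising one arm to shift probability between two others. With full information, exponential weights never increases the probability of any other arm. It is natural to ask for the same under bandit feedback.

**Definition 2.** An algorithm satisfies the *substitutes condition* if $\mathbb P_{r'}(I_t=j)\le\mathbb P_r(I_t=j)$ for all $t$ and all $j\ne i$ whenever $r'$ raises arm $i$ in $r$.

This implies monotonicity, and the two notions agree for $k=2$. It is an in-expectation, reward-table analogue of combining pointwise monotonicity with independence of irrelevant alternatives, a combination whose regret was asked about in [4].

**Theorem 2.** Let $k\ge3$. If an algorithm satisfies the substitutes condition and has regret at most $R\ge1$ on every table, then
$$R\ge\frac{T^{2/3}}{60L}.$$

**Discussion of Theorem 2.** Separated exploration attains the exponent. With probability $\gamma$, play a uniformly random arm $j$ and add $k(1-r_{t,j})/\gamma$ to its loss estimate. Otherwise, sample from exponential weights on these estimates, with learning rate $\eta$. For fixed exploration draws, each estimate depends only on its own column, so Definition 2 holds. The standard regret bound is
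$$\gamma T+\frac{\log k}{\eta}+\frac{\eta kT}{\gamma},$$
which is $O((k\log k)^{1/3}T^{2/3})$ after tuning.

For the lower bound, a third arm can hide arms 1 and 2 during any chosen window by being slightly better than both. Once that arm becomes worthless, the substitutes condition forces the choice between arms 1 and 2 to be nearly what it would have been without it. Hence the choice cannot depend much on any one window, even when nothing is hidden. The past is a union of logarithmically many windows. Appendix B gives the proof.

## 7 Conclusion

Exact monotonicity is compatible with adapting to stochastic, corrupted and adversarial rewards, at a cost of at most logarithmic factors. The substitutes condition changes the regret exponent from $1/2$ to $2/3$. Whether a monotone algorithm can match Tsallis-INF up to constants remains open.

# Appendix

## A Proof of the main theorem

### A.1 Elementary facts

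We have $k\gamma_t\le1/2$, so $p_j\le2x_j=8y_j$. Also $\sum_jy_j=1/4$, and
$$\sum_{t=1}^T\frac1{\tau_t}\le\ln\Big(1+\frac T{kL}\Big)\le L.$$
Together with $\eta_t^2\le2c_0^2/(L\tau_t)$, this gives
$$\sum_{t=1}^T\eta_t^2\le\frac{2c_0^2}L,\qquad \frac{\eta_t}{\sqrt{\gamma_t}}\le\frac{2c_0}L,\qquad \frac1{\gamma_t}\le\frac{2T}{L}+2k\le4T.\tag{4}$$

By the implicit function theorem, $\lambda$ and $p$ are smooth functions of $S$. Put $w_l=p_l^{3/2}/\sum_mp_m^{3/2}$. Differentiating $\sum_jp_j=1$ in direction $J$ yields
$$\dot\lambda=\sum_lw_lJ_l,\qquad \dot p_j=2\eta_tp_j^{3/2}\sum_lw_l(J_j-J_l).\tag{5}$$

### A.2 Proof of Lemma 1

If $\omega_j>0$, then $U_j<y_j$, and every $l$ with $U_l<U_j$ has $U_l>y_l$. Hence $j$ is probed.

Given $U_j=u$, the variables $B_l(u)$, $l\ne j$, are independent with means $\bar B_l(u)$. Therefore $\mathbb E\omega_j=\int_0^1f(v)\,dv=1$.

Since $\int_0^\infty(1-h)=3/2$, we have $\bar B_l(u)\ge1-3y_l/2$. Thus
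$$\prod_l\bar B_l(u)\ge1-\tfrac32\sum_ly_l=\tfrac58.\tag{6}$$
The same lower bound holds for every subproduct. As $0\le B_l\le1$ and $f\le3$, we obtain $\omega_j\le24/(5y_j)\le20/x_j$.

By (4), each weight is at most $80T$, so the scores along a run lie in $[0,80T^2]$. It follows that
$$|\pi_j-x_j|\le80\kappa T^2=\frac1{8T}\le\frac{\gamma_t}2\le\frac{x_j}2.$$
Hence $\pi_j\ge x_j/2\ge a_j$. Since $\sum_j\pi_j=1$, line 4 uses a probability distribution. That line is reached with probability $1-\sum_la_l$, so the total probability of playing $j$ is $\pi_j$. ∎

### A.3 Proof of Lemma 2

The indicators in (2) do not depend on $S$, and $f,h$ are continuously differentiable. Hence so is $\omega_j$. The weight and its derivative vanish when $U_j\ge y_j$, so assume $U_j<y_j$.

Let $\rho_l=\dot y_l/y_l$. By (1) and (5),
$$|\rho_l|\le\frac{|\dot p_l|}{p_l}\le2\eta_t\sqrt{p_l}\operatorname{osc}(J)\le6\eta_t\sqrt{y_l}\operatorname{osc}(J).$$
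Set $\rho=6\eta_t\sqrt{y_j}\operatorname{osc}(J)$. Then $|\rho_l|\le\rho$ whenever $y_l\le y_j$.

The function $vh'(v)$ is bounded by $3$ and vanishes outside $(1,2)$. Consequently,
$$|\dot B_l(U_j)|\le3|\rho_l|\,\mathbf 1\{y_l<U_l<\min(U_j,2y_l)\},\qquad |\dot{\bar B}_l(U_j)|\le3|\rho_l|\,y_l\,\mathbf 1\{y_l<U_j\}.$$
Both expressions vanish unless $y_l<y_j$.

Let $\Pi$ be the product in (2), and let $M=\#\{l\ne j:U_l<2y_l\}$. The product rule and (6) give $\Pi\le8/5$ and
$$|\dot\Pi|\le\frac85\sum_{l\ne j}\Big(|\dot B_l|+\frac85|\dot{\bar B}_l|\Big)\le\frac85\rho\Big(3M+\frac65\Big).$$

With $v=U_j/y_j$, the first factor of (2) has derivative $-\rho_j\big(f(v)+vf'(v)\big)/y_j$. On $[0,1]$ we have $|f(v)+vf'(v)|=3(1-v)|1-3v|\le3$. Combining these bounds,
$$|\dot\omega_j|\le\frac{15(1+M)\rho}{y_j}\mathbf 1\{U_j<y_j\}=90\operatorname{osc}(J)\frac{\eta_t}{\sqrt{y_j}}(1+M)\mathbf 1\{U_j<y_j\}.\tag{7}$$

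This is bounded uniformly in $S$ and $U$, because $M\le k$ and $y_j\ge\gamma_t/4$. We may therefore differentiate $\mathbb E\omega_j=1$ and obtain $\mathbb E\dot\omega_j=0$.

The variable $M$ is independent of $U_j$. It is a sum of independent Bernoulli variables with total mean at most $1/2$, so
$$\mathbb E(1+M)^n\le n!\,\mathbb Ee^{1+M}\le n!\,e^{1+(e-1)/2}\le7\,n!.$$
Now (7) gives
$$\mathbb E|\dot\omega_j|^n\le7\,n!\,\big(90\operatorname{osc}(J)\big)^n\,\eta_t^2\,\big(\eta_t/\sqrt{y_j}\big)^{n-2}.$$
Finally, $\eta_t/\sqrt{y_j}\le4c_0/L$ by (4). ∎

### A.4 Proof of Lemma 3

Put $N_u=J_u-e_i$, so that $N_s=0$. Differentiating (3) gives
$$N_{u+1,j}=N_{u,j}+r_{u,j}\dot\omega_{u,j},$$
where the derivative is taken at $S_u$ in direction $J_u$. Both $S_u$ and $J_u$ are determined before round $u$. Write $\mathbb E_u$ for expectation given the earlier rounds, and define
$$\Psi_u=8^{-q}+\sum_jN_{u,j}^q,\qquad A_u=\Psi_u^{1/q}.$$

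Since $q$ is even, $A_u\ge\max\{1/8,\|N_u\|_\infty\}$. Therefore
$$\operatorname{osc}(J_u)\le1+2\|N_u\|_\infty\le10A_u.$$
Since $k\le2^q$, Hölder's inequality gives, for $2\le n\le q$,
$$\sum_j|N_{u,j}|^{q-n}\le k^{n/q}A_u^{q-n}\le2^nA_u^{q-n}.$$

Expand each $N_{u+1,j}^q$ by the binomial theorem. The linear term has conditional mean zero. Lemma 2 and $\binom qn n!\le q^n$ yield
$$\begin{aligned}\mathbb E_u\Psi_{u+1}-\Psi_u&\le\sum_{n=2}^q\binom qn2^nA_u^{q-n}\cdot7\,n!\,(900A_u)^n\eta_u^2(4c_0/L)^{n-2}\\&\le7(1800q)^2\eta_u^2\Psi_u\sum_{m\ge0}(7200\,qc_0/L)^m\\&\le14(1800q)^2\eta_u^2\Psi_u.\end{aligned}$$
The last step uses $7200\cdot14c_0<1/2$.

By (4),
$$14(1800q)^2\sum_u\eta_u^2\le392\cdot1800^2c_0^2\,q<q\ln2.$$
Iterating from $\Psi_s=8^{-q}$ gives $\mathbb E\Psi_t\le8^{-q}2^q=4^{-q}$. ∎

### A.5 Proof of Theorem 1

**Step 1 (Monotonicity in the state).** Fix a table and rounds $s\le t$. For $z\in\mathbb R^k$, run (3) from $S_s=z$, and let $F_{s,t}(z)$ be the expectation of the expression $\pi_{t,i}$ in (1). We claim that $\partial F_{s,t}/\partial z_i>0$.

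The derivatives are bounded by Lemma 2, so we may differentiate under the expectation. Write $N=J_t-e_i$. By (5),
$$\dot p_{t,i}=2\eta_tp_{t,i}^{3/2}\sum_{l\ne i}w_l(1+N_i-N_l)\ge-2\eta_t\big(2\|N\|_\infty-1\big)_+\ge-\big(2\|N\|_\infty\big)^q.$$
Lemma 3 gives $\mathbb E\dot p_{t,i}\ge-2^{-q}\ge-T^{-14}$.

By Lemma 1, $\mathbb ES_t=z+\sum_{u=s}^{t-1}r_u$. Hence the linear term in (1) contributes exactly $\kappa(1-1/k)$. Since $T,k\ge2$,
$$\frac{\partial F_{s,t}}{\partial z_i}\ge\frac1{1280T^3}-\frac1{T^{14}}>0.$$

**Step 2 (Monotonicity in the table).** It suffices to raise one entry $r_{s,i}$ at a time, say by $\epsilon>0$. The law of $I_t$ is unchanged for $t\le s$.

Run both tables with the same uniform variables. Their scores agree through $S_s$, and
$$S'_{s+1}=S_{s+1}+\epsilon\,\omega_{s,i}\,e_i,\qquad \omega_{s,i}\ge0.$$
The tables agree after round $s$, so for $t>s$ they define the same function $F_{s+1,t}$. By Step 1,
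$$\mathbb P_{r'}(I_t=i)=\mathbb EF_{s+1,t}(S'_{s+1})\ge\mathbb EF_{s+1,t}(S_{s+1})=\mathbb P_r(I_t=i).$$
This proves part 1.

**Step 3 (Regret decomposition).** Fix any arm $i^*$. Put $Q_t=\sum_{j\ne i^*}\sqrt{p_{t,j}}$ and $\beta_t=1/\eta_t$. The sequence $\beta_t$ is nondecreasing. Define, with the maximum over probability vectors,
$$\Phi_t(S)=\max_p\Big\{\langle p,S\rangle+2\beta_t\Big(\sum_j\sqrt{p_j}-1\Big)\Big\}.$$
The maximizer is the vector $p$ in (1), and it equals $\nabla\Phi_t(S)$.

We have $\Phi_T(S)\ge\max_jS_j$ and $\Phi_1(0)\le2\beta_1\sqrt k$. Using $p_t$ as a candidate in the definition of $\Phi_{t-1}$ shows that
$$\Phi_t(S_t)-\Phi_{t-1}(S_t)\le2(\beta_t-\beta_{t-1})Q_t.$$
Telescoping gives
$$\max_jS_{T+1,j}\le2\beta_1\sqrt k+2\sum_{t=2}^T(\beta_t-\beta_{t-1})Q_t+\sum_{t=1}^T\big(\Phi_t(S_{t+1})-\Phi_t(S_t)\big).\tag{8}$$

**Step 4 (Stability).** Condition on the past and on $r_t$, and omit the index $t$. The update has the form $S\mapsto S+\xi e_j$ for a single arm $j$, with $0\le\xi\le20/x_j$.

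For $v\in[0,\xi]$, let $p(v)$ be the distribution at $S+ve_j$. By (5), $\lambda$ is nondecreasing in $v$, and $p_l(v)\le p_l$ for $l\ne j$. By (4),
$$\eta\xi\sqrt{p_j}\le20\sqrt2\,\eta/\sqrt{x_j}\le1/2.$$
Hence $p_j(v)^{-1/2}\ge p_j^{-1/2}-\eta\xi\ge p_j^{-1/2}/2$, that is, $p_j(v)\le4p_j$. Along this segment, (5) gives
$$\partial_j^2\Phi=2\eta\,p_j(v)^{3/2}\big(1-w_j(v)\big)\le H_j:=\min\Big\{16\eta p_j^{3/2},\ 2\eta\sum_{l\ne j}p_l^{3/2}\Big\}.$$

Lemma 1 implies $\mathbb E\omega_j^2\le20/x_j\le40/p_j$. By Taylor's theorem, the conditional expectation of $\Phi_t(S_{t+1})-\Phi_t(S_t)$ is at most
$$\langle p,r\rangle+20\sum_jH_j/p_j.$$
The second term is bounded as follows.

- The arms $j\ne i^*$ contribute at most $320\eta Q$.
- If $p_{i^*}\ge1/2$, the second bound on $H_{i^*}$ shows that $i^*$ contributes at most $80\eta Q$.
- If $p_{i^*}<1/2$, then $\sqrt{p_{i^*}}\le\sqrt{1-p_{i^*}}\le Q$, and $i^*$ contributes at most $320\eta Q$.

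The total is at most $640\eta Q$.

By (1) and Lemma 1, $\langle p_t-\pi_t,r_t\rangle\le k\gamma_t+k/(8T)$. Also $\mathbb ES_{T+1,j}=\mathbb E\sum_tr_{t,j}$. Taking expectations in (8) therefore yields
$$R(T)\le D+\mathbb E\sum_{t=1}^T\alpha_tQ_t,\tag{9}$$
where, with the convention $\beta_0=\beta_1$,
$$\alpha_t=640\eta_t+2(\beta_t-\beta_{t-1}),\qquad D=2\beta_1\sqrt k+\frac{kL}2\ln\Big(1+\frac T{kL}\Big)+\frac k8.$$

**Step 5 (Adversarial rewards).** If $kL>T$, then $R(T)\le T\le\sqrt{kLT}$. Otherwise $\tau_T\le2T$, so $\beta_T\le\sqrt{2LT}/c_0$.

By (4) and Cauchy–Schwarz, $\sum_t\eta_t\le\sqrt T$. Using $Q_t\le\sqrt k$ and $\ln(1+v)\le\sqrt v$ in (9),
$$R(T)\le2\beta_T\sqrt k+640\sqrt{kT}+\tfrac12\sqrt{kLT}+k/8=O(\sqrt{kLT}).$$
This proves part 2.

**Step 6 (Self-bounding rewards).** The sequence $\tau_t\eta_t^2$ is increasing, so for $t\ge2$,
$$\beta_{t-1}\ge\beta_t\sqrt{1-1/\tau_t}\ge\beta_t(1-1/\tau_t).$$
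Also $\beta_t\le L\sqrt{\tau_t}/c_0$. It follows that
$$\alpha_t\le\frac{3L}{c_0\sqrt{\tau_t}},\qquad\sum_t\alpha_t^2\le\frac{9L^3}{c_0^2},\qquad D=O(kL^2).$$

Let $i^*$ be the arm in the self-bounding condition, and put $K=36L^3\Gamma/c_0^2$. By Cauchy–Schwarz, Jensen's inequality and $p_{t,j}\le4\pi_{t,j}$,
$$\mathbb E\sum_t\alpha_tQ_t\le\Big(\Gamma\sum_t\alpha_t^2\Big)^{1/2}\Big(\mathbb E\sum_{t,j}\Delta_jp_{t,j}\Big)^{1/2}\le\sqrt{K\,(R(T)+C)}.$$
We may assume $R(T)\ge0$. Then (9) gives
$$R(T)\le D+\tfrac12R(T)+\tfrac12K+\sqrt{KC}.$$
Since $\Gamma\ge k-1$, we have $D=O(K)$. Rearranging proves part 3. ∎

### A.6 Proof of Corollary 1

We use the following result [3, Theorems 4.1 and 4.5]. Let $\mathcal A$ be an ex-post monotone allocation rule for $k$ single-parameter bidders, and let $\mu\in(0,1)$. There is a mechanism that calls $\mathcal A$ once, is ex-post truthful, and is individually rational on every realization. For every bid vector and click table, its allocation agrees with that of $\mathcal A$ with probability at least $1-k\mu$.

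Apply this to SP-INF with rewards $b_j\chi_{t,j}$ and $\mu=1/T$. Welfare lies in $[0,T]$, so the expected regret increases by at most $k$. This is absorbed by both bounds. ∎

## B Proof of Theorem 2

We may assume $R\le T/8$, since otherwise the claim holds. Set
$$\varepsilon=\frac{2R}T\le\frac14,\qquad\delta=\frac1{64L},\qquad m_0=\lceil128R\rceil\le129R.$$
The regret bound and the substitutes condition hold for every table. They therefore also hold after averaging over random tables.

**Step 1 (Hybrid environments).** For $0\le s\le T$, define an environment $\mathcal P_s$ with independent rewards.

- In rounds $t\le s$, arms 1 and 2 are Bernoulli with means $1/2+\varepsilon$ and $1/2-\varepsilon$.
- In rounds $t>s$, their means are exchanged.
- All other arms always pay zero.

Let $g_t(s)=\mathcal P_s(I_t=1)$. In $\mathcal P_T$, each round not spent on arm 1 costs at least $2\varepsilon$. In $\mathcal P_0$, each round spent on arm 1 costs $2\varepsilon$. Hence both $\sum_t(1-g_t(T))$ and $\sum_tg_t(0)$ are at most $R/(2\varepsilon)=T/4$.

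The choice $I_t$ depends only on earlier rewards, so $g_t(T)=g_t(t-1)$. Thus
$$\sum_{t=1}^T\big(g_t(t-1)-g_t(0)\big)\ge T/2.\tag{10}$$

We will use the following consequence of the divergence decomposition and Pinsker's inequality [9, Chapters 14–15]. Suppose two environments differ only by exchanging these two means on a set of rounds. Let $n$ be the expected number of pulls of arms 1 and 2 in those rounds under the first environment. The KL divergence between the two Bernoulli laws is at most $4\varepsilon^2/(1/4-\varepsilon^2)\le22\varepsilon^2$. The total variation distance between the two transcripts is therefore at most
$$\varepsilon\sqrt{11n}.\tag{11}$$

**Step 2 (Hiding one window).** Fix a window $W=(s,s']$ of length $m=s'-s$. For $u\in\{s,s'\}$, obtain $\mathcal P_u^W$ from $\mathcal P_u$ by raising arm 3. It now pays $1/2$ before $W$, pays $1/2+\delta$ during $W$, and pays zero afterwards.

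First, arms 1 and 2 are rarely observed during $W$. Let $n$ be their expected number of pulls in $W$ under $\mathcal P_s^W$. This number is unchanged if arm 3 instead pays $1/2$ after $W$. In that modified environment, arm 3 earns $T/2+\delta m$, whereas the learner earns at most $T/2+\varepsilon T+\delta(m-n)$ in expectation. The regret bound gives
$$n\le\frac{R+\varepsilon T}{\delta}=\frac{3R}\delta.\tag{12}$$

Second, the other arms are rarely played after $W$. For $t>s'$, let $d_t^W=\mathcal P_{s'}^W(I_t\notin\{1,2\})$. Under $\mathcal P_{s'}^W$, one of arms 1 and 2 has expected total reward at least $T/2$. The learner earns at most $T/2+\varepsilon T+\delta m-\frac12\sum_{t>s'}d_t^W$. Hence
$$\sum_{t>s'}d_t^W\le6R+2\delta m.\tag{13}$$

Now apply the substitutes condition to arms 1 and 2 in turn. For $t>s'$,
$$g_t(s)\ge\mathcal P_s^W(I_t=1),$$
and
$$g_t(s')\le1-\mathcal P_{s'}(I_t=2)\le1-\mathcal P_{s'}^W(I_t=2)=\mathcal P_{s'}^W(I_t=1)+d_t^W.$$
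The environments $\mathcal P_s^W$ and $\mathcal P_{s'}^W$ differ only in arms 1 and 2 during $W$. By (11) and (12),
$$g_t(s')-g_t(s)\le\varepsilon\sqrt{33R/\delta}+d_t^W.\tag{14}$$

**Step 3 (Summing over windows).** For each $t$, use the binary expansion of $\lfloor(t-1)/m_0\rfloor$ to split $(0,t-1]$ into consecutive windows, longest first, followed by a remainder shorter than $m_0$. There is at most one window of each length $m=2^\ell m_0$, $0\le\ell<L$. Each has the form $(jm,(j+1)m]$ for an integer $j$.

Telescope $g_t(t-1)-g_t(0)$ along this partition. Bound each window by (14). By (11), the remainder contributes at most $\varepsilon\sqrt{11m_0}$.

Over all $t$, at most $T/m$ distinct windows of length $m$ occur. By (13), the terms $d_t^W$ contribute in total at most
$$\sum_{\ell=0}^{L-1}\frac T{2^\ell m_0}\big(6R+2\delta\,2^\ell m_0\big)\le\frac{12RT}{m_0}+2\delta LT\le\frac T8.$$

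Combining this with (10) and dividing by $T$,
$$\frac38\le\varepsilon\Big(L\sqrt{33R/\delta}+\sqrt{11m_0}\Big)\le\frac{2R}T\cdot84L^{3/2}\sqrt R.$$
Therefore $R^{3/2}\ge T/(448L^{3/2})$. Since $448<60^{3/2}$, the theorem follows. ∎

## C Limitations

SP-INF needs the horizon, and its analysis assumes exact real arithmetic. The gap-dependent bound assumes a unique best arm. The constants are large and have not been optimized, and no empirical performance is claimed.

The mechanism in Corollary 1 inherits the rare but large rebates of the transformation in [3]. The proof of Theorem 2 compares tables in which arm 3 has different reward patterns over time. It does not give a lower bound when the substitutes condition is required only for rescaling a column by a one-time bid.
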